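# Optimal hardness of certifying RIP-based guarantees for low-tubal-rank tensor recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovery guarantees for tensors of low tubal rank often assume the tensor Restricted Isometry Property (t-RIP). This paper determines how well that assumption can be checked for a given measurement map on $n_1\times n_2\times n_3$ tensors, in the worst case, when $n_1\le n_2$ and $n_3$ grows. For fixed $2\le r<n_1$, one eigenvalue computation approximates the t-RIP constant of order $r$ within the factor $2n_1/r-1$. We prove that every smaller factor is NP-hard once $n_2$ is large enough. For every fixed slice size, we also locate the exact threshold at which it becomes NP-hard to tell a map with a small null space constant from one that annihilates a tensor of low tubal rank. Furthermore, for fixed slices that are large compared with $r$, hardness persists with only $O(r(n_1+n_2)n_3)$ measurements. There it is NP-hard to tell a map that has the t-RIP, and permits stable convex recovery, from one that annihilates a tensor of tubal rank one. These results concern maps with rational coefficients in the Fourier domain. For cubic tensors we also prove hardness with an arbitrary constant gap for maps that are rational in the ordinary entries.

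## 1. Introduction

Videos, hyperspectral images and other multi-way data often have to be reconstructed from far fewer measurements than they have entries. Low-rank tensor recovery models this task as the estimation of $\mathcal X\in\mathbb R^{n_1\times n_2\times n_3}$ from $y=\mathfrak M(\mathcal X)+\xi$, where $\mathfrak M$ is a linear map into $\mathbb R^m$ and $\|\xi\|_2\le\epsilon$. Throughout, $n_1\le n_2$.

When rank means the tubal rank of the tensor Singular Value Decomposition (t-SVD) [1], two convex programs are standard. Tensor Nuclear Norm Minimization (TNNM) [2] minimizes $\|\mathcal Z\|_*$ subject to $\mathfrak M(\mathcal Z)=y$. Its regularized form (RTNNM) is
$$\min_{\mathcal Z}\ \|\mathcal Z\|_*+\frac1{2\lambda}\|y-\mathfrak M(\mathcal Z)\|_2^2. \tag{1.1}$$
To analyze (1.1), Zhang et al. [3] introduced the following notion.

**Definition 1.1** (t-RIP [3]). The tensor Restricted Isometry Constant (t-RIC) of order $r$ is
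$$\delta_r(\mathfrak M)=\max\big\{\,\big|\|\mathfrak M(\mathcal X)\|_2^2-1\big| : \|\mathcal X\|_F=1,\ \operatorname{rank}_t(\mathcal X)\le r\big\}.$$
The map has the t-RIP of order $r$ if $\delta_r(\mathfrak M)<1$.

Their stability theorem for (1.1) assumes that, for some $t>1$,
$$\delta_{tr}(\mathfrak M)<\sqrt{\frac{t-1}{n_3^2+t-1}}. \tag{1.2}$$
The t-RIP is now also used to analyze nonconvex methods [4]. Sub-Gaussian maps attain any fixed t-RIC with high probability once $m$ is of order $r(n_1+n_2)n_3$ [5]. A user, however, works with one particular map, and [3] observes that the t-RIC cannot be read off from the conditioning of its sub-tensors. Can the hypothesis be verified at all, even with a large loss?

For sparse vectors this question has a long history. Exact computation of the RIP constant is NP-hard [6, 7], as is that of the null space constant [7]. Weed [8] proved NP-hardness of approximation within some constant factor. Larger gaps have been derived from additional conjectures, concerning planted subgraphs [9, 10] or small-set expansion [11]. For matrices, Harrow and Montanaro [12] proved under the Exponential Time Hypothesis that it is hard to decide whether a subspace contains a rank-one matrix or is far from all of them. We know of no earlier result that determines the optimal approximation factor of a restricted isometry constant assuming only $\mathrm P\ne\mathrm{NP}$.

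This paper obtains such a result for the t-RIC, with $n_3$ growing and the map given by rational coefficients in the Fourier domain. Call $\mathfrak M$ **$s$-singular** if it annihilates a nonzero tensor of tubal rank at most $s$. No decoder can tell that tensor from zero.

1. For fixed $2\le r<n_1$ and unrestricted $n_2$, the optimal approximation factor for $\delta_r$ is $2n_1/r-1$, unless $\mathrm P=\mathrm{NP}$. For $n\times n\times n$ tensors and $r=\lceil\alpha n\rceil$ with fixed rational $0<\alpha<1$, it is $2/\alpha-1$ (Theorem 4.1).
2. For fixed $n_1,n_2$, separating $s$-singular maps from maps with a small null space constant passes from polynomial time to NP-hard at a threshold given by a Gaussian formula (Theorem 4.2).
3. For fixed slices that are large compared with $r$, and at the Gaussian sampling rate, it is NP-hard to tell 1-singular maps from maps that have a small t-RIC and make RTNNM stable (Theorem 4.3).

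Theorem 4.4 treats maps given in the ordinary tensor entries.

The reductions combine smooth Label Cover [13] with the central limit theorem. This scheme is due to Guruswami et al. [14]. Briët, Regev and Saket [15] cast it in terms of subspaces, and Bhattiprolu et al. [16] developed it for operator norms. The difficulty for a restricted isometry is that a vector in the kernel may put nearly all its energy on very few vertices of the constraint graph. For sparse vectors, such concentration already violates the RIP. For tensors it need not, because rank is counted in each Fourier slice separately. We exploit this through a soundness estimate that holds at every scale (Lemma 3.2).

Section 2 fixes notation, Section 3 contains the lemmas, and Section 4 proves the main results. Section 5 concludes. Appendix A proves Lemma 3.2.

## 2. Notations and Preliminaries

We write $\|\cdot\|$ for the operator norm, $\langle\cdot,\cdot\rangle$ for the real part of the usual inner product, and $P_W$ for the orthogonal projection onto $W$. For a matrix $Z$, the sum of the first $r$ terms of its SVD is $Z_{\max(r)}$.

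Let $\bar X(0),\dots,\bar X(n_3-1)$ be the frontal slices of the discrete Fourier transform of $\mathcal X$ along the third dimension. They occur in conjugate pairs. For integers $0\le k\le n_3/2$, define the *slices* of $\mathcal X$ by
$$X_k=w_k\bar X(k),\qquad w_k=\begin{cases}\sqrt{1/n_3},&k\in\{0,n_3/2\},\\ \sqrt{2/n_3},&\text{otherwise.}\end{cases}$$
The slices can be prescribed freely, except that $X_k$ is real for $k\in\{0,n_3/2\}$. We have $\sum_kw_k^2=1$, and in the normalization of [2, 3],
$$\|\mathcal X\|_F^2=\sum_k\|X_k\|_F^2,\qquad \|\mathcal X\|_*=\sum_kw_k\|X_k\|_*,\qquad \operatorname{rank}_t(\mathcal X)=\max_k\operatorname{rank}X_k .$$

The tensor $\mathcal X_{\max(r)}$ has slices $(X_k)_{\max(r)}$, and $\mathcal X_{-\max(r)}=\mathcal X-\mathcal X_{\max(r)}$. The singular value inequalities of von Neumann and Mirsky, applied in each slice, give
$$\langle\mathcal X,\mathcal H\rangle\le\|\mathcal X\|_F\|\mathcal H_{\max(r)}\|_F\qquad\text{if }\operatorname{rank}_t(\mathcal X)\le r, \tag{2.1}$$
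and, for all $\mathcal X$ and $\mathcal H$,
$$\|\mathcal X+\mathcal H\|_*\ge\|\mathcal X\|_*-2\|\mathcal X_{-\max(r)}\|_*+\|\mathcal H\|_*-2\|\mathcal H_{\max(r)}\|_*. \tag{2.2}$$

**Definition 2.1** (Null space constant). Put
$$\rho_r(\mathfrak M)=\max_{0\ne\mathcal H\in\ker\mathfrak M}\frac{\|\mathcal H_{\max(r)}\|_*}{\|\mathcal H\|_*},$$
with value $0$ if $\mathfrak M$ is injective.

As for matrices [17], TNNM recovers every tensor of tubal rank at most $r$ from exact data if and only if $\rho_r<1/2$. Sufficiency follows from (2.2). For necessity, note that $\mathcal H_{\max(r)}$ and $-\mathcal H_{-\max(r)}$ have the same measurements when $\mathcal H\in\ker\mathfrak M$.

**Definition 2.2** (Gaussian series). A Gaussian series is a random matrix $G=\sum_{j=1}^Jg_jB_j$, where the $g_j$ are independent real standard Gaussians and the $B_j\in\mathbb C^{n_1\times n_2}$ are nonzero. Put
$$\gamma_{s,r}=\inf_G\frac{\mathbb E\|G_{\max(r)}\|_*}{\mathbb E\|G\|_*},$$
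where the infimum is over all Gaussian series with $\operatorname{rank}B_j\le s$ for every $j$.

Taking the $B_j$ to be the matrix units gives the *standard* Gaussian matrix. We use two known estimates [18, Chapters 7 and 9]. First, the standard Gaussian matrix satisfies $\mathbb E\|G\|\le\sqrt{n_1}+\sqrt{n_2}$. By the Gaussian Poincaré inequality,
$$\nu^2:=\mathbb E\|G\|^2\le(\sqrt{n_1}+\sqrt{n_2})^2+1\le5n_2. \tag{2.3}$$
Second, let $A$ have $m_0$ rows and independent $N(0,1/m_0)$ entries, and let $g$ be a standard Gaussian vector. For any set $T$ of unit vectors,
$$\mathbb E\sup_{x\in T}\big|\|Ax\|_2-1\big|\le C_0\,m_0^{-1/2}\,\mathbb E\sup_{x\in T}|\langle g,x\rangle|, \tag{2.4}$$
where $C_0$ is an absolute constant.

**Computational conventions.** The real and imaginary parts of the entries of the slices are orthonormal coordinates on the tensor space. Unless stated otherwise, a map is given by a rational matrix in these coordinates.

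It is *NP-hard to distinguish (A) from (B)* if a deterministic polynomial-time reduction sends satisfiable 3-CNF formulas to instances of (A) and unsatisfiable ones to instances of (B). An algorithm *approximates $\delta_r$ within the factor $C$* if its output lies in $[\delta_r,C\delta_r]$. Algorithms and reductions may depend on all parameters declared fixed.

## 3. Some Key Lemmas

The first lemma supplies the approximation algorithm. It is the tensor form of the inequality $\delta_{sk}\le(2s-1)\delta_k$ of Cai and Zhang [19].

**Lemma 3.1.** *For $2\le r\le n_1$,*
$$\delta_r(\mathfrak M)\le\|\mathfrak M^*\mathfrak M-I\|\le\Big(\frac{2n_1}r-1\Big)\delta_r(\mathfrak M).$$

*Proof.* The left inequality is immediate. Put $n=n_1$ and $\Delta=\mathfrak M^*\mathfrak M-I$, and let $\|\mathcal H\|_F=1$. Write $\mathcal H=\sum_{i=1}^n\mathcal H^i$, where $\mathcal H^i$ collects the $i$th SVD terms of all slices. These tensors are mutually orthogonal and have tubal rank at most one. Set
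$$a=\langle\mathcal H,\Delta\mathcal H\rangle,\qquad b=\sum_i\langle\mathcal H^i,\Delta\mathcal H^i\rangle.$$

Let $c\in\mathbb R^n$ have at most $r$ nonzero entries and $\|c\|_2^2=r$. For a uniformly random permutation $\pi$, the tensor $\mathcal X=\sum_ic_{\pi(i)}\mathcal H^i$ has tubal rank at most $r$, and
$$\mathbb E\|\mathcal X\|_F^2=\frac rn,\qquad \mathbb E\langle\mathcal X,\Delta\mathcal X\rangle=\frac rn\,b+\frac{(\sum_ic_i)^2-r}{n(n-1)}(a-b).$$
Since $r\ge2$, both $\sum_ic_i=r$ and $\sum_ic_i=0$ are possible. These choices give
$$|(n-r)b+(r-1)a|\le(n-1)\delta_r,\qquad|nb-a|\le(n-1)\delta_r.$$
Eliminating $b$ yields $r(n-1)|a|\le(2n-r)(n-1)\delta_r$. ∎

The next lemma is the source of all our hardness results. It places no restriction on how the norms $\|x_v\|_2$ are distributed over $v$.

**Lemma 3.2.** *For every $\eta>0$ there are an integer $L$ and a polynomial-time algorithm that turns a 3-CNF formula into a finite set $V$ and a rational basis of a subspace $\mathcal S\subset(\mathbb R^L)^V$ with the following properties.*

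1. *If the formula is satisfiable, some $x\in\mathcal S$ has every block $x_v$ equal to a standard basis vector.*
2. *Otherwise, every $x\in\mathcal S$ satisfies*
$$\sum_{v\in V}\|x_v\|_\infty^p\le\eta\sum_{v\in V}\|x_v\|_2^p\qquad(p=1,2).$$

*Proof.* See Appendix A. ∎

We now convert $\mathcal S$ into a space of tensors. In the unsatisfiable case, every tensor in this space obeys prescribed inequalities that a Gaussian series obeys on average.

**Lemma 3.3.** *Fix $n_1,n_2$ and a Gaussian series $G=\sum_{j=1}^Jg_jB_j$ whose coefficients have rank at most $s$ and rational real and imaginary parts. Fix finitely many continuous functions $\Phi:\mathbb C^{n_1\times n_2}\to\mathbb R$, each positively homogeneous of degree $1$ or $2$ and each satisfying $\mathbb E\Phi(G)<0$.*

*From a 3-CNF formula one can construct in polynomial time an integer $n_3=2K+1$ and a rational basis of a space $W$ of tensors such that:*

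1. *every $\mathcal H\in W$ has $H_0=0$ and all its slices in the real span of the $B_j$;*
2. *if the formula is satisfiable, $W$ contains a nonzero tensor of tubal rank at most $s$;*
3. *otherwise, $\sum_k\Phi(H_k)\le0$ for every $\mathcal H\in W$ and every chosen $\Phi$.*

*The integer $K$ can be required to exceed any fixed constant.*

*Proof.* Let $\omega_1,\omega_2,\dots$ be independent and uniform on the list $\pm B_1,\dots,\pm B_J$. For a real vector $x$ of any length, put $Z_x=\sum_ax(a)\omega_a$.

Consider a sequence of unit vectors $x$, of arbitrary lengths, with $\|x\|_\infty\to0$. By the Lindeberg central limit theorem, $Z_x$ converges in distribution to $G/\sqrt J$. The fourth moments of $\|Z_x\|_F$ are uniformly bounded. Thus, if $\Phi$ has degree $p$,
$$\mathbb E\Phi(Z_x)\to J^{-p/2}\,\mathbb E\Phi(G)<0.$$

Hence there are $c>0$ and $\theta\in(0,1)$, independent of the length of $x$, such that $\mathbb E\Phi(Z_x)\le-c\|x\|_2^p$ whenever $\|x\|_\infty\le\theta\|x\|_2$. A second moment bound gives $\mathbb E\Phi(Z_x)\le C\|x\|_2^p$ for all $x$. Together,
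$$\mathbb E\Phi(Z_x)\le-c\|x\|_2^p+(c+C)\theta^{-2}\|x\|_\infty^p\qquad\text{for all }x. \tag{3.1}$$
The constants can be chosen to serve all the functions $\Phi$.

Apply Lemma 3.2 with $\eta=c\theta^2/(c+C)$. Put $K=|V|(2J)^L$, and identify $1,\dots,K$ with the pairs $(v,\omega)$, where $\omega=(\omega_1,\dots,\omega_L)$ runs over all outcomes. Let $W$ consist of the tensors with
$$H_0=0,\qquad H_{(v,\omega)}=\sum_{a=1}^Lx_v(a)\omega_a\qquad(x\in\mathcal S).$$

Property 1 is clear. In the satisfiable case, the vector $x$ of Lemma 3.2 makes each $H_{(v,\omega)}$ equal to some $\pm B_j$, which gives property 2. In the other case, summing (3.1) over the blocks $x_v$ gives property 3. Repeating all slices $H_1,\dots,H_K$ equally often increases $K$ and preserves these properties. ∎

**Lemma 3.4.** *Let $0<\kappa<1$, and suppose that $\|\mathcal H_{\max(r)}\|_F^2\le\kappa\|\mathcal H\|_F^2$ for all $\mathcal H\in W$. Then*
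$$\|P_W\mathcal X\|_F^2\le\kappa\|\mathcal X\|_F^2\qquad\text{whenever }\operatorname{rank}_t(\mathcal X)\le r.$$
*For every $\delta>\kappa/(2-\kappa)$, there is a rational $c>0$, depending only on $\kappa$ and $\delta$, with $\delta_r\big(c(I-P_W)\big)\le\delta$.*

*Proof.* For $\mathcal H=P_W\mathcal X$, inequality (2.1) gives
$$\|\mathcal H\|_F^2=\langle\mathcal X,\mathcal H\rangle\le\sqrt\kappa\,\|\mathcal X\|_F\|\mathcal H\|_F.$$
If $\|\mathcal X\|_F=1$, then $\|c(I-P_W)\mathcal X\|_F^2$ therefore lies in $[c^2(1-\kappa),c^2]$. Take $c^2$ close to $2/(2-\kappa)$. ∎

## 4. Main Results

We first show that the factor in Lemma 3.1 cannot be improved by any efficient method.

**Theorem 4.1.** *Fix $\delta\in(0,1)$.*

1. *Fix $1\le r<n_1$ with $\delta>r/(2n_1-r)$. For every sufficiently large fixed $n_2$, it is NP-hard to distinguish 1-singular maps from maps with $\delta_r\le\delta$. If $\delta>5r/n_1$, this holds for every fixed $n_2\ge n_1$.*
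2. *Fix a rational $\alpha\in(0,1)$ with $\delta>\alpha/(2-\alpha)$. For $n\times n\times n$ tensors and $r=\lceil\alpha n\rceil$, it is NP-hard to distinguish $r$-singular maps from maps with $\delta_r\le\delta$.*

*Consequently, unless $\mathrm P=\mathrm{NP}$, the infimum of the approximation factors achievable in polynomial time is $2n_1/r-1$ for fixed $2\le r<n_1$ and unrestricted $n_2,n_3$. In the setting of part 2, it is $2/\alpha-1$.*

*Proof.* **Part 1.** Let $G$ be the standard Gaussian matrix and put
$$\kappa_r=\frac{\mathbb E\|G_{\max(r)}\|_F^2}{n_1n_2}\le\frac{r\nu^2}{n_1n_2}.$$
Since $r<n_1$, we have $\kappa_r<1$. For $\kappa\in(\kappa_r,1)$, apply Lemma 3.3 to $\Phi(Z)=\|Z_{\max(r)}\|_F^2-\kappa\|Z\|_F^2$. The resulting space $W$ has real slices. If the formula is satisfiable, it contains a tensor of tubal rank one. Otherwise,
$$\|\mathcal H_{\max(r)}\|_F^2\le\kappa\|\mathcal H\|_F^2\qquad(\mathcal H\in W). \tag{4.1}$$

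By (2.3), the upper bound for $\kappa_r$ is at most $5r/n_1$ and tends to $r/n_1$ as $n_2\to\infty$. Under either hypothesis of part 1, we can therefore choose $\kappa$ with $\kappa/(2-\kappa)<\delta$. Output the map $c(I-P_W)$ of Lemma 3.4. Its kernel is $W$.

**Part 2.** A square standard Gaussian matrix does not have nearly equal singular values, so we use anticommuting matrices, as in [15]. Take real symmetric matrices $\Gamma_1,\dots,\Gamma_q$ of size $2^q$, with entries in $\{0,\pm1\}$, such that $\Gamma_i^2=I$ and $\Gamma_i\Gamma_{i'}=-\Gamma_{i'}\Gamma_i$ for $i\ne i'$. The Jordan–Wigner matrices are an example.

Let $b=\lceil1/\alpha\rceil$ and $n_0=b2^q$, and consider the $n_0\times n_0$ series
$$G=\sum_{j=1}^b\sum_{i=1}^qg_{ij}\,(e_je_j^{T})\otimes\Gamma_i .$$
Its coefficients have rank $2^q$. Its squared singular values are $\chi_j=\sum_ig_{ij}^2$, each with multiplicity $2^q$.

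Put $r_0=\lceil\alpha n_0\rceil+1$. We have $\mathbb E\|G\|_F^2=n_0q$ and $\mathbb E|\chi_j-q|\le\sqrt{2q}$, so
$$\frac{\mathbb E\|G_{\max(r_0)}\|_F^2}{\mathbb E\|G\|_F^2}\le\frac{r_0q+n_0\sqrt{2q}}{n_0q}\le\alpha+\frac2{n_0}+\sqrt{\frac2q}.$$
For large $q$, choose $\kappa<1$ above the right side with $\kappa/(2-\kappa)<\delta$. Lemma 3.3 gives a space that contains a nonzero tensor of tubal rank at most $2^q$ in the satisfiable case, and satisfies (4.1) at order $r_0$ otherwise.

Put $n=n_3$ and $h=\lfloor n/n_0\rfloor$. We may require $h\ge n_0+1$. Replace every slice $H_k$ by $H_k\otimes I_h$, padded with zeros to size $n\times n$. In the satisfiable case, the new space contains a nonzero tensor of tubal rank at most $2^qh\le\alpha n$. Otherwise it satisfies (4.1) at order
$$r_0h\ge\alpha(n-n_0)+h\ge\lceil\alpha n\rceil.$$
Lemma 3.4 proves part 2.

Finally, an $r$-singular map has $\delta_r\ge1$. Approximation within any factor below $1/\delta$ would thus separate the two cases. Lemma 3.1 gives the matching upper bounds, since the operator norm of a rational matrix can be computed to any fixed relative accuracy in polynomial time. ∎

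For $r\ge2$, the value $r/(2n_1-r)$ marks an abrupt transition. Below it, Lemma 3.1 shows that $\mathfrak M$ is injective on the whole tensor space, which Gaussian elimination detects. Just above it, and for large $n_2$, it is NP-hard even to exclude a tensor of tubal rank one from the kernel.

One might hope to bypass the t-RIC and examine the exact recovery condition $\rho_r<1/2$. For the null space constant we can locate the transition in every slice size.

**Theorem 4.2.** *Fix $1\le s\le r<n_1\le n_2$ and $\rho\in(0,1)$. The problem of distinguishing $s$-singular maps from maps with $\rho_r\le\rho$ is*

1. *NP-hard if $\rho>\gamma_{s,r}$;*
2. *solvable in polynomial time if $\rho<\gamma_{s,r}$.*

*Moreover, $\gamma_{s,r}\ge r/n_1$, and $\gamma_{s,r}\to r/n_1$ as $n_2\to\infty$.*

*Proof.* Put $\Phi(Z)=\|Z_{\max(r)}\|_*-\rho\|Z\|_*$.

**Part 1.** Some Gaussian series with coefficients of rank at most $s$ has $\mathbb E\Phi(G)<0$. By approximating the factors of the coefficients, we may assume that they are rational. Apply Lemma 3.3 and output $I-P_W$. Since $H_0=0$ and all other weights $w_k$ are equal, the unsatisfiable case gives $\rho_r\le\rho$.

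**Part 2.** Identify $\mathbb C^{n_1\times n_2}$ with $\mathbb R^{2n_1n_2}$. For $Y\succeq0$ on this space, let $F(Y)=\mathbb E\Phi(G)$, where $G$ is centered Gaussian with covariance $Y$. The function $F$ is continuous and homogeneous of degree $1/2$.

Let $\mathcal K$ be the convex hull of the matrices $\operatorname{vec}(B)\operatorname{vec}(B)^T$ with $\|B\|_F=1$ and $\operatorname{rank}B\le s$. This set is compact, and $F>0$ on it because $\rho<\gamma_{s,r}$. Choose a rational $c$ with $0<c<\min_{\mathcal K}F$.

The compact set $\{Y\succeq0:\operatorname{tr}Y=1,\ F(Y)\le c\}$ is disjoint from $\mathcal K$. Each of its points is strictly separated from $\mathcal K$ by a rational affine function, and affine functions are linear on the hyperplane of trace one. After rescaling and passing to a finite subcover, we obtain finitely many rational symmetric matrices $Q_j$, nonnegative as functionals on $\mathcal K$, such that
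$$Y\succeq0,\quad\operatorname{tr}Y=1,\quad\min_j\langle Q_j,Y\rangle\ge-1\quad\Longrightarrow\quad F(Y)>c. \tag{4.2}$$
We include the identity among the $Q_j$, so the list is nonempty. It depends only on the fixed parameters.

An injective input map is not $s$-singular. For any other input, consider the semidefinite program
$$\Theta=\max\Big\{\min_{j,k}\langle Q_j,Y_k\rangle:\ Y\succeq0,\ \operatorname{tr}Y=1,\ \operatorname{range}Y\subset\ker\mathfrak M\Big\}.$$
Here $Y$ acts on the tensor space and $Y_k$ is its diagonal block for slice $k$. A real slice is regarded as having imaginary part zero. If $\mathfrak M$ is $s$-singular, the projection onto a corresponding kernel tensor shows that $\Theta\ge0$.

Put $\beta=c/(2(c+n_1)n_3)$. Suppose that $\Theta\ge-\beta^2$, and let $Y$ be optimal. If $\operatorname{tr}Y_k\ge\beta^2$, then (4.2) gives $F(Y_k)\ge c\sqrt{\operatorname{tr}Y_k}$. Otherwise $F(Y_k)\ge-\sqrt{n_1}\,\beta$. In both cases,
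$$F(Y_k)\ge c\sqrt{\operatorname{tr}Y_k}-(c+n_1)\beta.$$

Let $\mathcal H$ be a centered Gaussian tensor with covariance $Y$. It lies in $\ker\mathfrak M$. Using $w_k\ge n_3^{-1/2}$, $\sum_kw_k\le\sqrt{n_3}$ and $\sum_k\sqrt{\operatorname{tr}Y_k}\ge1$, we get
$$\mathbb E\big(\|\mathcal H_{\max(r)}\|_*-\rho\|\mathcal H\|_*\big)=\sum_kw_kF(Y_k)\ge\frac c{2\sqrt{n_3}}>0.$$
Hence $\rho_r>\rho$.

Thus $\rho_r\le\rho$ forces $\Theta<-\beta^2$. It suffices to compute $\Theta$ within $\beta^2/3$, which the ellipsoid method does in polynomial time [20].

Finally, every matrix satisfies $\|Z_{\max(r)}\|_*\ge(r/n_1)\|Z\|_*$. For the standard Gaussian matrix, all singular values of $G/\sqrt{n_2}$ tend to $1$ in mean as $n_2\to\infty$. This proves the last assertion. ∎

Take $n_1\ge3$, $r=\lceil n_1/2\rceil-1$ and $n_2$ large. Then it is NP-hard to distinguish a 1-singular map from one for which TNNM recovers every tensor of tubal rank below $n_1/2$. No non-injective map permits a larger range, since it has $\rho_r\ge r/n_1$.

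The maps constructed so far compress very little. The next theorem shows that hardness persists at the Gaussian sampling rate. For fixed $\delta$ this rate has optimal order, because a map with $\delta_r<1$ is injective on a subspace of dimension $rn_2n_3$.

**Theorem 4.3.** *There is an absolute constant $C$ with the following property. Fix $n_1\le n_2$, $r\ge1$, $\delta\in(0,1)$ and an integer $m_0$ such that*
$$C\delta^{-2}r(n_1+n_2)\le m_0\le n_1n_2.$$
*For maps with $m=m_0n_3$ measurements, it is NP-hard to distinguish the following cases.*

*(A) The map is 1-singular.*

*(B) The map satisfies $\delta_r\le\delta$ and $\rho_r\le1/4$. Moreover, for all $\mathcal X$, all $\|\xi\|_2\le\epsilon$ and all $\lambda>0$, every solution $\hat{\mathcal X}$ of (1.1) obeys*
$$\|\hat{\mathcal X}-\mathcal X\|_*\le4\|\mathcal X_{-\max(r)}\|_*+\frac{(10\sqrt r\,\lambda+\epsilon)^2}\lambda. \tag{4.3}$$

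*Proof.* **Step 1: A fixed map on slices.** Put $d=n_1n_2$ and $\mu=10\nu/\sqrt{m_0}$. For large $C$, inequality (2.3) gives $\mu\sqrt r\le\delta/50$. Let $G$ be the standard Gaussian matrix. We claim that some rational linear map $A:\mathbb R^{n_1\times n_2}\to\mathbb R^{m_0}$ satisfies
$$\big|\|AZ\|_2^2-1\big|<\delta/2\qquad\text{if }\|Z\|_F=1\text{ and }\operatorname{rank}Z\le384r, \tag{4.4}$$
$$\big(\mathbb E_G\|A^*AG\|^2\big)^{1/2}<\mu\,\mathbb E_G\|AG\|_2. \tag{4.5}$$

Draw $A$ with independent $N(0,1/m_0)$ entries. The matrices in (4.4) satisfy $|\langle G,Z\rangle|\le\sqrt{384r}\,\|G\|$. By (2.4) and Markov's inequality, (4.4) holds with probability at least $3/4$ when $C$ is large.

Condition on $G$ and put $u=G/\|G\|_F$. Then $A^*AG$ has the distribution of
$$\|Au\|_2^2\,G+m_0^{-1/2}\|Au\|_2\,\|G\|_F\,P_{u^\perp}G',$$
where $G'$ is an independent standard Gaussian matrix. We have $\mathbb E\|Au\|_2^4\le3$, and Jensen's inequality gives $\mathbb E\|P_{u^\perp}G'\|^2\le\nu^2$. Hence
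$$\mathbb E\|A^*AG\|^2\le6\nu^2+2\nu^2d/m_0\le8\nu^2d/m_0.$$
So with probability at least $1/2$ over $A$, the left side of (4.5) is at most $4\nu\sqrt{d/m_0}$.

Applying (4.4) to the matrix units gives $\mathbb E_G\|AG\|_2^2\ge d/2$. A centered Gaussian vector satisfies $\mathbb E\|\cdot\|_2^4\le3(\mathbb E\|\cdot\|_2^2)^2$, so Hölder's inequality gives $\mathbb E_G\|AG\|_2\ge\sqrt{d/6}$. Since $4\sqrt6<10$, both (4.4) and (4.5) hold with positive probability. They are open conditions, so $A$ can be taken rational.

Extend $A$ complex-linearly. By passing to real and imaginary parts, the bound in (4.4) holds for complex unit matrices of rank at most $192r$.

**Step 2: The reduction.** By (4.5), Lemma 3.3 applies to the standard Gaussian matrix and the functions
$$\Phi_p(Z)=\|A^*AZ\|^p-\mu^p\|AZ\|_2^p\qquad(p=1,2).$$
Let $W$ be the resulting space. Let $\mathfrak A$ apply $A$ to every slice, so that it has $m_0n_3$ real outputs. Put
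$$U=\mathfrak A(W),\qquad\mathfrak M=(I-P_U)\mathfrak A.$$
Since $W\subset\ker\mathfrak M$, a satisfiable formula gives (A). From now on suppose the formula is unsatisfiable. Then every $z\in U$ has $z_0=0$ and
$$\sum_k\|A^*z_k\|^p\le\mu^p\sum_k\|z_k\|_2^p\qquad(p=1,2). \tag{4.6}$$

**Step 3: The t-RIP.** Let $\operatorname{rank}_t(\mathcal X)\le r$ and $z=P_U\mathfrak A(\mathcal X)$. By (4.6) with $p=2$,
$$\|z\|_2^2=\sum_k\langle X_k,A^*z_k\rangle\le\sqrt r\sum_k\|X_k\|_F\|A^*z_k\|\le\mu\sqrt r\,\|\mathcal X\|_F\|z\|_2.$$
As $\|\mathfrak M(\mathcal X)\|_2^2=\|\mathfrak A(\mathcal X)\|_2^2-\|z\|_2^2$, we obtain $\delta_r\le\delta/2+\mu^2r\le\delta$.

**Step 4: A robust null space property.** Split the SVD of a matrix $Z$ into consecutive groups $Z^0,Z^1,\dots$ of $R=192r$ terms. Then $\sum_{j\ge1}\|Z^j\|_F\le\|Z\|_*/\sqrt R$, and (4.4) gives
$$\sqrt{1/2}\,\|Z^0\|_F\le\|AZ\|_2+\sqrt{3/(2R)}\,\|Z\|_*.$$
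Since $\|Z_{\max(r)}\|_*\le\sqrt r\,\|Z^0\|_F$, it follows that
$$\|Z_{\max(r)}\|_*\le\tfrac18\|Z\|_*+\sqrt{2r}\,\|AZ\|_2. \tag{4.7}$$

For any tensor $\mathcal H$, write $\mathfrak A(\mathcal H)=z+e$ with $z\in U$ and $e=\mathfrak M(\mathcal H)$. By (4.6) with $p=1$, the indices with $\|A^*z_k\|\le2\mu\|z_k\|_2$ carry at least half of $\sum_k\|z_k\|_2$. For these indices, the identity
$$\|z_k\|_2^2=\langle A^*z_k,H_k\rangle-\langle z_k,e_k\rangle$$
gives $\|z_k\|_2\le2\mu\|H_k\|_*+\|e_k\|_2$. The weights $w_k$ are equal for $k\ge1$, and $\sum_kw_k\|e_k\|_2\le\|e\|_2$. Therefore
$$\sum_kw_k\|z_k\|_2\le4\mu\|\mathcal H\|_*+2\|e\|_2.$$
Sum (4.7) over the slices of $\mathcal H$ with weights $w_k$, and use $\mu\sqrt r\le1/50$. This yields
$$\|\mathcal H_{\max(r)}\|_*\le\tfrac14\|\mathcal H\|_*+5\sqrt r\,\|\mathfrak M(\mathcal H)\|_2. \tag{4.8}$$
In particular, $\rho_r\le1/4$.

**Step 5: The error bound.** Put $\mathcal H=\hat{\mathcal X}-\mathcal X$ and $a=\|\mathfrak M(\mathcal H)\|_2$. Optimality in (1.1), followed by (2.2) and (4.8), gives
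$$\frac{a^2-2\epsilon a}{2\lambda}\le\|\mathcal X\|_*-\|\hat{\mathcal X}\|_*\le2\|\mathcal X_{-\max(r)}\|_*-\tfrac12\|\mathcal H\|_*+10\sqrt r\,a.$$
Solving for $\|\mathcal H\|_*$ and maximizing the resulting quadratic in $a$ proves (4.3). ∎

We proved (4.3) directly because condition (1.2) is not available for these maps. Indeed, if $tr$ is an integer and $n_3\ge n_1/r$, then (1.2), Lemma 3.1 and $\sqrt{t-1}\le t/2$ force $\mathfrak M$ to be injective.

The approximation factors in Theorem 4.1 remain valid for maps given in the ordinary tensor entries, since changing coordinates and rounding moves $\delta_r$ arbitrarily little. Rounding may, however, destroy exact singularity. The next theorem retains it by using the arithmetic of the Fourier transform.

**Theorem 4.4.** *Fix $r\ge1$ and $\delta\in(0,1)$. For maps on $n\times n\times n$ tensors given by rational matrices acting on the ordinary entries, it is NP-hard to distinguish 1-singular maps from maps with $\delta_r\le\delta$.*

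*Proof.* Choose $n_0\ge12r/\delta$ and put $\kappa=6r/n_0$. Apply the construction leading to (4.1) with $n_1=n_2=n_0$. Regard its output as a rational space $W_0$ of tuples $(H_1,\dots,H_K)$ of real matrices. Choose a prime $n$ with $n_0K<n\le2n_0K$.

For a function $H:\mathbb Z_n\to W_0$, let $\mathcal X_H$ be the $n\times n\times n$ tensor whose $i$th frontal slice is
$$\operatorname{diag}\big(H_1(i),\,H_2(i/2),\,\dots,\,H_K(i/K),\,0\big),$$
where division is in $\mathbb Z_n$. These tensors form a space $W$ with a rational basis in the ordinary entries. Output $I-P_W$.

Let $\bar H$ be the Fourier transform of $H$. A change of summation variable in each block gives
$$\bar X_H(j)=\operatorname{diag}\big(\bar H_1(j),\,\bar H_2(2j),\,\dots,\,\bar H_K(Kj),\,0\big).$$

Suppose that $W_0$ contains a nonzero tuple $H^\circ$ of matrices of rank at most one. Take $H(i)=\cos(2\pi i/n)H^\circ$. Block $k$ of $\bar X_H(j)$ vanishes unless $kj=\pm1$ in $\mathbb Z_n$. Since $2K<n$, at most one $k$ qualifies for each $j$. Thus $\mathcal X_H$ has tubal rank one.

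Suppose instead that $W_0$ satisfies (4.1). The real and imaginary parts of each $\bar H(j)$ lie in $W_0$. Since $Z\mapsto\|Z_{\max(r)}\|_F$ is a norm,
$$\sum_k\|\bar H_k(j)_{\max(r)}\|_F^2\le2\kappa\sum_k\|\bar H_k(j)\|_F^2.$$
For a block diagonal matrix $Z$, the quantity $\|Z_{\max(r)}\|_F^2$ is at most the sum of the same quantities over its blocks. Also, $j\mapsto kj$ permutes $\mathbb Z_n$. Summing over $j$ therefore gives
$$\|(\mathcal X_H)_{\max(r)}\|_F^2\le2\kappa\|\mathcal X_H\|_F^2.$$
By Lemma 3.4, $\delta_r(I-P_W)\le2\kappa\le\delta$. ∎

These reductions also rule out certificates supplied by the designer of the map, and they apply to condition (1.2) itself.

**Corollary 4.5.**

1. *Fix $r\ge1$ and $\delta\in(0,1)$. Unless $\mathrm{NP}=\mathrm{coNP}$, no property of maps on cubic tensors that belongs to $\mathrm{NP}$ can hold for all maps with $\delta_r\le\delta$ and fail for all 1-singular maps.*
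2. *Fix $t>1$, $r\ge1$ and $n_1\le n_2$, with $tr$ an integer below $n_1$. Deciding (1.2) is coNP-hard.*

*Proof.* By Theorem 4.4, a property as in part 1 would give polynomial-size certificates of unsatisfiability.

For part 2, take $W$ and $\kappa<1$ from (4.1) at order $tr$. Let $\theta$ be the right side of (1.2). Choose a rational $a\in(0,1]$ of polynomial bit length such that $\beta=2a-a^2$ satisfies $\theta\le\beta<\theta/\kappa$. The map $\mathfrak M=I-aP_W$ has $\mathfrak M^*\mathfrak M=I-\beta P_W$. If the formula is satisfiable, then $\delta_{tr}=\beta\ge\theta$. Otherwise Lemma 3.4 gives $\delta_{tr}\le\beta\kappa<\theta$. ∎

## 5. Conclusion

When the third dimension grows, the t-RIP cannot be certified efficiently in the worst case unless $\mathrm P=\mathrm{NP}$. For sufficiently wide slices, and for cubic tensors at proportional order, the bound $\delta_r\le\|\mathfrak M^*\mathfrak M-I\|$ already has the optimal approximation factor when $r\ge2$. The null space constant has a sharp computational threshold in every fixed slice size, and hardness persists at the Gaussian sampling rate.

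Three questions are not settled here. For square slices and $2\le r\ll n_1$, the optimal factor is determined only up to an absolute constant. The reductions need $n_3$ to grow, so they do not cover matrices or sparse vectors. Finally, they do not address the certification of a map drawn from the Gaussian distribution.

## Appendix A. Proof of Lemma 3.2

We use the PCP theorem [21] and the parallel repetition theorem [22] in the following standard form, with regularity obtained as in [23].

*For every $\eta_0>0$ there are finite alphabets $\Sigma_0,\Sigma_0'$ and a polynomial-time reduction from 3-CNF formulas to biregular bipartite graphs $(U,U',E)$ with maps $\pi_e:\Sigma_0\to\Sigma_0'$. A labeling satisfies $e=(u,u')$ if $\pi_e$ sends the label of $u$ to that of $u'$. For a satisfiable formula, some labeling satisfies all edges. Otherwise, every labeling satisfies at most an $\eta_0$ fraction.*

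By a *game* we mean a vertex set, an alphabet and a list of edges $(u,v,\pi,\pi')$. Here $\pi$ and $\pi'$ map the alphabet into a common set, and each endpoint of a uniformly random edge is uniformly distributed. A pair of labelings $(f,f')$ satisfies the edge if $\pi(f(u))=\pi'(f'(v))$.

Define a game $\mathcal G_0$ on $U$ by choosing a random vertex of $U'$ and two independent edges at it, and keeping their endpoints in $U$ and their maps. For an unsatisfiable formula, every pair $(f,f')$ satisfies at most an $\eta_0$ fraction of $\mathcal G_0$. Indeed, projecting $f'$ along a random edge gives a random labeling of $U'$.

For a satisfiable formula, some pair $(f,f)$ satisfies every edge of $\mathcal G_0$. The two games below inherit this property by labeling coordinatewise. Both have polynomial size.

**Step 1: Soundness on every subset.**

This step is a simple form of Moshkovitz's fortification [24]. The game $\mathcal G_1$ has vertex set $V_1=U^D$ and alphabet $\Sigma_1=\Sigma_0^D$. To draw an edge, first draw an edge $(u,v,\pi,\pi')$ of $\mathcal G_0$. Independently extend each of $u$ and $v$ to a $D$-tuple, by placing it in a uniform position and filling the other positions with independent uniform vertices. Apply $\pi$ and $\pi'$ to the labels in the chosen positions.

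Suppose the formula is unsatisfiable. Conditioning on the positions and the filling shows that any pair of labelings satisfies at most an $\eta_0$ fraction of $\mathcal G_1$.

Let $S\subset V_1$ have density $\beta$. For uniform $z\in V_1$, put
$$\phi_i(u)=\mathbb P(z\in S\mid z_i=u),\qquad\phi=\frac1D\sum_i\phi_i.$$
The variables $\phi_i(z_i)-\beta$ are the projections of $1_S$ onto mutually orthogonal subspaces. Hence $\sum_i\operatorname{Var}\phi_i\le\beta$, and convexity gives $\operatorname{Var}\phi\le\beta/D$. Both endpoints of a random edge therefore lie in $S$ with probability
$$\mathbb E\,\phi(u)\phi(v)\le\mathbb E\phi^2\le\beta^2+\beta/D.$$

Put $\eta_1=\sqrt{\eta_0}+1/D$. Since $\min(\eta_0,\beta^2)\le\sqrt{\eta_0}\,\beta$, every set $S$ and every pair of labelings obey
$$\mathbb P(\text{the edge is satisfied and both endpoints lie in }S)\le\eta_1\cdot\operatorname{density}(S). \tag{A.1}$$

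**Step 2: Smoothing.**

This step follows Khot [13]. The game $\mathcal G_2$ has vertex set $V=V_1^T$ and alphabet $\Sigma_1^T$, whose size is $L$. To draw an edge, choose a uniform position $j$ and place a random edge of $\mathcal G_1$ there. Fill the other positions with independent uniform vertices, the same for both endpoints. The two maps act as those of $\mathcal G_1$ in position $j$ and as the identity elsewhere.

The game $\mathcal G_2$ has three properties.

- Each fiber of each map has at most $q=|\Sigma_1|$ elements. This bound does not depend on $T$.
- Conditioned on either endpoint, two distinct labels have the same image under that endpoint's map with probability at most $1/T$. Indeed, $j$ is still uniform, and labels that differ in position $i$ are separated whenever $j\ne i$.
- In the unsatisfiable case, (A.1) holds for $\mathcal G_2$. To see this, condition on $j$ and the filling, apply (A.1) to the induced subset and labelings of $V_1$, and average.

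Let $\mathcal S$ consist of all $x\in(\mathbb R^L)^V$ such that
$$\sum_{a:\,\pi(a)=c}x_u(a)=\sum_{b:\,\pi'(b)=c}x_v(b) \tag{A.2}$$
for every edge $(u,v,\pi,\pi')$ of $\mathcal G_2$ and every $c$. Gaussian elimination gives a rational basis in polynomial time. If $(f,f)$ satisfies every edge, then $x_v=e_{f(v)}$ solves (A.2). This proves the first assertion of the lemma.

**Step 3: Decoding at one scale.**

Suppose the formula is unsatisfiable, and let $x\in\mathcal S$. Put $h_v=\|x_v\|_\infty$ and $g_v=\|x_v\|_2$, and write $h,g$ for their values at a uniform vertex. Let $f(v)$ be the index of a coordinate of largest magnitude in $x_v$.

Fix an integer $\Lambda\ge1$ and put $\ell=(4q\Lambda)^2$. Let $I_v\ni f(v)$ index the $\min(\ell,L)$ coordinates of largest magnitude. All other coordinates have magnitude at most $g_v/\sqrt\ell$. Call an edge *bad at an endpoint $v$* if the map at that endpoint is not injective on $I_v$. Given the endpoint, this has probability at most $\ell^2/T$.

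Fix $\tau>0$ and draw an edge $(u,v,\pi,\pi')$. We divide the event $h_u\ge\tau$ into four cases.

*Case 1: $\max(g_u,g_v)>\Lambda\tau$.* This has probability at most $2\,\mathbb P(g>\Lambda\tau)$.

*Case 2: the edge is bad at $u$.* Since $g_u\ge\tau$, this has probability at most $(\ell^2/T)\,\mathbb P(g\ge\tau)$.

Outside these cases, the coordinates of $x_u$ not in $I_u$ contribute at most $q\Lambda\tau/\sqrt\ell=\tau/4$ in magnitude to any fiber sum, and the same holds at $v$. The sum of $x_u$ over the fiber containing $f(u)$ therefore has magnitude at least $3\tau/4$. By (A.2), so does the corresponding sum of $x_v$. In particular, $g_v\ge\tau/(2q)$.

*Case 3: neither earlier case holds, and the edge is bad at $v$.* This has probability at most $(\ell^2/T)\,\mathbb P\big(g\ge\tau/(2q)\big)$.

*Case 4: no earlier case holds.* The corresponding fiber at $v$ contains at most one element of $I_v$. It must therefore contain a label $b$ with $|x_v(b)|\ge\tau/2$, and $\pi'(b)=\pi(f(u))$. Both endpoints belong to
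$$S=\{z\in V:\ h_z\ge\tau/2,\ g_z\le\Lambda\tau\}.$$
Each $z\in S$ has between $1$ and $4\Lambda^2$ coordinates of magnitude at least $\tau/2$. Choose $f'(z)$ uniformly among them, and define $f'$ arbitrarily outside $S$. Every edge in Case 4 is then satisfied by $(f,f')$ with probability at least $1/(4\Lambda^2)$. By (A.1), Case 4 has probability at most $4\Lambda^2\eta_1\,\mathbb P(g\ge\tau/2)$.

**Step 4: Integration over scales.**

Adding the four bounds gives
$$\mathbb P(h\ge\tau)\le2\,\mathbb P(g>\Lambda\tau)+\frac{2\ell^2}T\,\mathbb P\Big(g\ge\frac\tau{2q}\Big)+4\Lambda^2\eta_1\,\mathbb P\Big(g\ge\frac\tau2\Big).$$
Integrate against $p\tau^{p-1}\,d\tau$. For $p=1,2$ we obtain
$$\mathbb Eh^p\le\Big(\frac2\Lambda+\frac{8q^2\ell^2}T+16\Lambda^2\eta_1\Big)\mathbb Eg^p.$$
Choose $\Lambda$ so that the first term in parentheses is at most $\eta/3$. Next choose $\eta_0$ and $D$ so that the third is at most $\eta/3$. This fixes $q$ and $\ell$. Finally choose $T$ so that the second is at most $\eta/3$. This proves the second assertion. ∎

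## References

1. M. E. Kilmer, C. D. Martin, Factorization strategies for third-order tensors, *Linear Algebra Appl.* 435 (2011).
2. C. Lu, J. Feng, Z. Lin, S. Yan, Exact low tubal rank tensor recovery from Gaussian measurements, arXiv:1806.02511.
3. F. Zhang, W. Wang, J. Huang, Y. Wang, J. Wang, RIP-based performance guarantee for low-tubal-rank tensor recovery, arXiv:1906.01774.
4. E. Agyei-Kodie, L. Huang, S. Li, X. Liang, Strict-saddle landscapes and multi-rank geometry in low-tubal-rank tensor sensing, arXiv:2609.37865.
5. F. Zhang, W. Wang, J. Hou, J. Wang, J. Huang, Tensor restricted isometry property analysis for a large class of random measurement ensembles, arXiv:1906.01198.
6. A. S. Bandeira, E. Dobriban, D. G. Mixon, W. F. Sawin, Certifying the restricted isometry property is hard, *IEEE Trans. Inform. Theory* 59 (2013).
7. A. M. Tillmann, M. E. Pfetsch, The computational complexity of the restricted isometry property, the nullspace property, and related concepts in compressed sensing, *IEEE Trans. Inform. Theory* 60 (2014).
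8. J. Weed, Approximately certifying the restricted isometry property is hard, *IEEE Trans. Inform. Theory* 64 (2018).
9. P. Koiran, A. Zouzias, Hidden cliques and the certification of the restricted isometry property, *IEEE Trans. Inform. Theory* 60 (2014).
10. T. Wang, Q. Berthet, Y. Plan, Average-case hardness of RIP certification, *NIPS* (2016).
11. A. Natarajan, Y. Wu, Computational complexity of certifying restricted isometry property, *APPROX/RANDOM* (2014).
12. A. W. Harrow, A. Montanaro, Testing product states, quantum Merlin–Arthur games and tensor optimization, *J. ACM* 60 (2013).
13. S. Khot, Hardness results for coloring 3-colorable 3-uniform hypergraphs, *FOCS* (2002).
14. V. Guruswami, P. Raghavendra, R. Saket, Y. Wu, Bypassing UGC from some optimal geometric inapproximability results, *ACM Trans. Algorithms* 12 (2016).
15. J. Briët, O. Regev, R. Saket, Tight hardness of the non-commutative Grothendieck problem, *Theory Comput.* 13 (2017).
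16. V. Bhattiprolu, M. Ghosh, V. Guruswami, E. Lee, M. Tulsiani, Inapproximability of matrix $p\to q$ norms, *SIAM J. Comput.* 52 (2023).
17. S. Oymak, K. Mohan, M. Fazel, B. Hassibi, A simplified approach to recovery conditions for low rank matrices, *ISIT* (2011).
18. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
19. T. T. Cai, A. Zhang, Sharp RIP bound for sparse signal and low-rank matrix recovery, *Appl. Comput. Harmon. Anal.* 35 (2013).
20. M. Grötschel, L. Lovász, A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.
21. S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy, Proof verification and the hardness of approximation problems, *J. ACM* 45 (1998).
22. R. Raz, A parallel repetition theorem, *SIAM J. Comput.* 27 (1998).
23. U. Feige, A threshold of $\ln n$ for approximating set cover, *J. ACM* 45 (1998).
24. D. Moshkovitz, Parallel repetition from fortification, *FOCS* (2014).
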